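# The largest objects that the Maximum Cluster Test can miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Cluster Test of Langovoy and Wittich thresholds a noisy $N\times N$ picture on the triangular lattice and looks for a large black cluster. It detects objects that contain a square of side $K_0\log N$. We study the test without this bulk condition. The noise law is fixed, background pixels are black with a probability in $(0,1/2)$, object pixels are black with a larger probability, and $N\to\infty$. Calibrated to a fixed level, the test detects all objects with $V_N$ pixels if $V_N\gg N^2/\log N$. If $V_N\ll N^2/\log N$, then for every cutoff there is such an object against which it does no better than guessing.

Connectedness gains a power of $N$: all connected objects with $N^{2-\eta}$ pixels are detected, for some $\eta>0$ depending on the noise. An explicit curve shows that $\eta$ must tend to zero in strong continuous symmetric noise. Our main tool is a theorem on subcritical site percolation on the triangular lattice: for every $\nu$, a cluster conditioned to have $n$ sites has diameter less than $n/(\log n)^\nu$ with high probability.

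## 1. Introduction

Suppose that a picture of $N\times N$ pixels is observed in noise, and that we have to decide whether it shows an object. Langovoy and Wittich (2011) colour a pixel black if its value exceeds a threshold, and report an object if some black cluster is large. They prove consistency at every level of symmetric, non-degenerate noise. Their only assumption on the object is the *bulk condition*: it must contain a square of side $K_0\log N$.

A thin crack or a scattered deposit violates this condition, however many pixels it has. In this paper we ask how far the bulk condition can be replaced by a condition on size alone. We keep the noise law fixed and let $N\to\infty$.

For objects of arbitrary shape, the critical size is of exact order $N^2/\log N$. This is the scale of the tribes function of Ben-Or and Linial (1990). For connected objects, $N^{2-\eta}$ pixels suffice at every noise level, with $\eta>0$ depending on the noise. No single $\eta$ works for all noise levels.

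The closest statistical results known to us are those of Arias-Castro and Grimmett (2013), who treat hypercubes and paths in the square grid. Their sufficient condition for detecting a path uses black runs along the path itself, and so it needs a strong enough signal. Langovoy, Wittich and Davies (2011) retain a bulk condition.

In strong noise, a curve can be detected only through the background clusters that it attracts. We show that raising the black probability on a connected set, by any amount, strictly lowers the exponential cost of a large cluster. The corresponding question for lattice trees, animals and walks near a penetrable hyperplane is stated as open by Madras (2017). He reduces it to showing that enough polymers of size $n$ have span below $n/\log^2 n$. We prove such a bound for percolation clusters on the triangular lattice, with any power of the logarithm. To our knowledge this bound is new.

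Friedli, Ioffe and Velenik (2013) study a line of defects too, but for the two-point function, where the cluster is forced to be long. For self-avoiding walks, sub-ballisticity is due to Duminil-Copin and Hammond (2013), and Krachun and Panagiotis (2023) reach the scale $n/\log n$ on the hexagonal lattice.

Section 2 describes the model and the tools. Arbitrary objects are treated in Section 3. Section 4 proves the diameter bound, and Section 5 applies it to connected objects. Section 6 constructs the undetected curve. Three auxiliary lemmas are proved in the Appendix.

## 2. Detection and large clusters

### 2.1. The detection problem

We realize the triangular lattice $\mathbb T$ as $\mathbb Z^2$ with steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. The graph norm is $|x|=\max(|x_1|,|x_2|,|x_1+x_2|)$, and the screen is $\{1,\dots,N\}^2$. An *object* is a subset $S$ of the screen. We observe $Y(x)=\mathbf 1_S(x)+\sigma W(x)$ with i.i.d. noise $W$, and call $x$ *black* if $Y(x)>1/2$.

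Pixels are then black independently, with some probability $q$ on $S$ and $p$ elsewhere. The noise conditions of Langovoy and Wittich give $p<1/2<q\le 1-p$. Our standing assumption is
$$0<p<1/2,\qquad p<q\le1 .$$
We extend the colouring to $\mathbb T$, denote its law by $P_S$, and write $P=P_\emptyset$. Positive constants $c,C$ depend only on $p,q$ and may change between occurrences.

**Definition 1.** Let $T$ be the size of the largest black cluster in the screen. The *Maximum Cluster Test* with integer cutoff $\phi$ reports an object if $T\ge\phi$. Its errors are
$$\alpha(\phi)=P(T\ge\phi),\qquad \beta(S,\phi)=P_S(T<\phi).$$
For a fixed level $\alpha_0\in(0,1)$, the *calibrated cutoff* is $\phi^*=\min\{\phi:\alpha(\phi)\le\alpha_0\}$.

### 2.2. Facts from percolation theory

Let $\mathcal C$ be the black cluster of the origin. In (F2) and (F3), events depend on finitely many sites.

- **(F1)** The limit $\zeta=-\lim n^{-1}\log P(|\mathcal C|=n)$ exists and lies in $(0,\infty)$ (Kunz and Souillard, 1978; Kesten, 1982).
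- **(F2)** Under a product measure, the probability that increasing events occur disjointly is at most the product of their probabilities (van den Berg and Kesten, 1985).
- **(F3)** If $g(p)$ is the probability of an increasing event at parameter $p$, then $g(p^b)\le g(p)^b$ for $b\ge1$ (Grimmett, 1999, Theorem 2.38).
- **(F4)** There is $\xi(p)$ such that a black path joins $0$ to distance $r$ with probability at most $e^{-r/\xi}$ for all large $r$, and $\xi(p)=(1/2-p)^{-4/3+o(1)}$ as $p\uparrow1/2$ (Smirnov and Werner, 2001; Nolin, 2008).

### 2.3. Weights of animals

An *animal* $A$ is a finite connected set of sites, and $\partial A$ is its outer site boundary. It is a black cluster with probability $\pi(A)=p^{|A|}(1-p)^{|\partial A|}$. The *column* of $x$ is $x_1$, and the *width* $w(A)$ is the number of columns that $A$ meets.

The *weight* of a class of animals is the sum of $\pi(A)e^{\zeta|A|}$ over the class, with animals counted up to translation. Let $u_n$ be the weight of the animals with $n$ sites, and $u(n,\ell)$ the weight of those that also have width $\ell$. Thus $P(|\mathcal C|=n)=nu_ne^{-\zeta n}$ and $u_n=e^{o(n)}$.

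**Lemma 1.** *Let $c_0=p(1-p)^6$.*

1. *$\sum_{\ell\ge D}u(n,\ell)\le C/D$ for all $n,D\ge1$.*
2. *$u(n+n'+1,\ell+\ell'+1)\ge c_0u(n,\ell)u(n',\ell')$. Also $u_{n+n'+1}\ge c_0u_nu_{n'}$ and $u_{n+1}\ge c_0u_n$.*

In particular $u_n\le C$, and so
$$P(|\mathcal C|\ge k)\le Cke^{-\zeta k},\qquad E\big[|\mathcal C|;\,|\mathcal C|\ge k\big]\le Ck^2e^{-\zeta k}.\tag{1}$$

An *$m$-partition* of an animal is a partition into animals, called *cells*, with sizes in $[m,6m]$.

**Lemma 2.**

1. *Every spanning tree of an animal with at least $m$ sites has an $m$-partition into subtrees.*
2. *Let $\mathcal B$ be a translation invariant class of animals and $f\le1$. Suppose that for each $k\in[m,6m]$, the origin lies in a black $k$-site member of $\mathcal B$ with probability at most $fe^{-\zeta k}$. Then the $n$-site animals having an $m$-partition with at least $b$ cells in $\mathcal B$ have weight at most $n(Cm^4)^{n/m}f^b$.*
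3. *$u_n\ge e^{-C\log^2n}$ for $n\ge2$.*

For $p'\in(p,1)$ with $p'\le q$, let $P'_S$ be $P_S$ with $q$ lowered to $p'$. Then $A$ is a black cluster with $P'_S$-probability $\pi(A)e^{\lambda_S(A)}$, where
$$\lambda_S(A)=|A\cap S|\log\frac{p'}p-|\partial A\cap S|\log\frac{1-p}{1-p'}.$$

**Lemma 3.** *There are such a $p'$ and $\gamma>0$ for which the $n$-site animals with $\lambda_{\mathbb T}(A)<\gamma n$ have weight at most $Ce^{-cn}$.*

We fix these values, and call $A$ *responsive* if $\lambda_{\mathbb T}(A)\ge\gamma|A|$. If $S'\subset S$, every increasing event is at least as likely under $P_S$ as under $P'_{S'}$.

## 3. Objects of arbitrary shape

**Theorem 1.** *Fix $0<p<1/2$ and $q>p$, and let $V_N\le N^2$.*

1. *If $V_N=o(N^2/\log N)$, then for any cutoffs $\phi_N$ there are objects $S_N$ with $|S_N|\ge V_N$ and $\alpha(\phi_N)+\beta(S_N,\phi_N)\to1$.*
2. *If $V_N\log N/N^2\to\infty$, then at every fixed level $\max_{|S|\ge V_N}\beta(S,\phi^*)\to0$.*

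We first locate the calibrated cutoff. Its leading order is well known; see Arias-Castro and Grimmett (2013).

**Lemma 4.** *If $\phi\le(2-\varepsilon)\zeta^{-1}\log N$ for a fixed $\varepsilon>0$, then $\alpha(\phi)\to1$. Moreover $\phi^*\sim2\zeta^{-1}\log N$, and*
$$\Lambda(\phi):=N^2\sum_{n\ge\phi}u_ne^{-\zeta n}$$
*satisfies $\Lambda(\phi^*)\ge c\alpha_0$ for large $N$.*

**Proof.** The screen contains $cN^2/\phi^2$ disjoint balls of radius $\phi$. Independently, each contains a black animal of size $\phi$ with probability at least $P(|\mathcal C|\ge\phi)$. With (F1), this gives the first claim and the lower bound on $\phi^*$.

At most $(N+n)^2$ translates of an $n$-site animal meet the screen. Hence $\alpha(\phi)\le4\Lambda(\phi)+Ce^{-cN}$, which gives the upper bound on $\phi^*$. Finally, $\alpha(\phi^*-1)>\alpha_0$, and $\Lambda(\phi^*)\ge c\Lambda(\phi^*-1)$ by Lemma 1. ∎

**Proof of Theorem 1.** (1) Monotonicity gives $\alpha+\beta\le1$, so only a lower bound is needed. We may assume $V_N\ge N$. Put each pixel into $S$ independently with probability $\rho=2V_N/N^2$. Averaged over $S$, the picture is a percolation with a parameter $\tilde p\le p+\rho$.

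Keeping each black pixel with probability $p/\tilde p$ restores the law $P$. A given black animal of size $\phi$ survives this with probability $(p/\tilde p)^\phi$. The average power is therefore at most
$$\alpha(\phi)\,e^{\rho\phi/p}.\tag{2}$$
If $\phi\le3\zeta^{-1}\log N$, this is $\alpha(\phi)+o(1)$. Otherwise it is $o(1)$, because $\alpha(\phi)\le CN^2\phi e^{-\zeta\phi}$. Since $|S|\ge V_N$ with probability tending to one, a suitable $S_N$ exists.

(2) Let $\phi=\phi^*$. Remove from $S$ the $O(N\log N)$ pixels within distance $2\phi+2$ of the border, and call the remainder $S'$.

Let $A$ be responsive with $\phi\le|A|\le2\phi$. The number $N_A$ of its translates in the screen lies between $N^2/2$ and $N^2$. The sum of $\lambda_{S'}$ over these translates is exactly $|S'|\lambda_{\mathbb T}(A)$. By Jensen's inequality,
$$\sum_z e^{\lambda_{S'}(A+z)}\ge N_Ae^{|S'|\lambda_{\mathbb T}(A)/N_A}\ge\tfrac12N^2e^{\gamma\phi|S'|/N^2}.$$
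Animals that are larger than $2\phi$ or not responsive contribute $O(N^2e^{-(\zeta+c)\phi})=o(1)$ to $\Lambda(\phi)$. So the number $X$ of black clusters of the screen with at least $\phi$ sites satisfies
$$E'_{S'}X\ge c\alpha_0\,e^{\gamma\phi|S'|/N^2}\to\infty,$$
uniformly in $S$. By (F2), $P'_{S'}(X\ge j)\le P'_{S'}(X\ge1)^j$. Summing over $j$ gives $\beta(S,\phi)\le P'_{S'}(X=0)\le1/E'_{S'}X$. ∎

**Remark.** The consistency theorem of Langovoy and Wittich uses $\phi=K_0\log N$ with $K_0>2/\zeta$. For these cutoffs, (2) with a small constant $\rho$ gives undetected objects that cover a positive fraction of the screen. The limitation belongs to the test: when $p$ is known, counting black pixels detects every object with $|S|\gg N$.

## 4. The diameter of large subcritical clusters

**Theorem 2.** *Let $0<p<1/2$ and $\nu>0$. For all large $n$,*
$$P\Big(\operatorname{diam}\mathcal C\ge\frac n{(\log n)^\nu}\ \Big|\ |\mathcal C|=n\Big)\le e^{-\sqrt n}.$$

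The idea is to cut a long thin animal into segments of width about $D$. Each cut can be placed in $D$ ways, while by Lemma 1 all thin segments together have weight at most a small power of $D$. It remains to control the number of ways to put the segments together again. A cut leaves a jump in the number of sites per column, visible at almost all scales. We show that an animal has far fewer than $\sqrt D$ sites at such jumps.

The jump is visible only if the thickness at small scales is comparable to the overall thickness. This leads to an induction over scales.

**Definition 2.** Property $H(d,t)$ holds if $c_0u(n,\ell)\le e^{-\ell/d}$ whenever $n+1\le t(\ell+1)$.

**Proposition 1.** *For every $M\ge2$ there is an integer $Q\ge2$ such that $H(d,t)$ implies $H(d^{100},Mt)$, for all sufficiently large powers $d$ of $Q$ and all $t\in[1/2,\sqrt d\,]$.*

Fix an even integer $R\ge10^9M$, and put
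$$Q=R^8,\qquad m=d^5,\qquad r=d^6,\qquad D=d^{100},\qquad h=\log_Q(D/r).$$
Below, intervals are intervals of integers, and $o(1)$ refers to $d\to\infty$, uniformly in $t$.

### 4.1. Marked columns

For a finite set $B$, let $B(I)$ be the number of its sites with column in $I$. The $h$ numbers $L=Qr,Q^2r,\dots,D$ are called *scales*. At scale $L$ we write $s=L/R^7$.

**Definition 3.** Column $i$ is an *$L$-jump* of $B$ if
$$\big|B([i-s,i))-B([i,i+s))\big|\ge ts/32 .$$
The jump is *isolated* if no $i'$ with $s\le|i'-i|\le L/R$ is an $L$-jump. Column $i$ is *marked* for $B$ if it is an isolated jump at all but at most $h/100$ scales, and $B([i-1,i+1])\le d^2$. It is *firmly marked* if it is marked for every set obtained by adding at most $d$ sites to $B$.

**Lemma 5.** *If an animal $B$ has at most $d^2D+d$ sites, then at most $6D^{0.37}$ sites of $B\cup\partial B$ lie in marked columns.*

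**Proof.** Fix the set of exceptional scales. This can be done in at most $2^h\le D^{0.01}$ ways. Let $X$ be the corresponding set of marked columns.

At a non-exceptional scale $L$, two points of $X$ at distance at most $L/R$ are at distance less than $s=RL/Q$. The part of $X$ in an interval of length $L$ is therefore covered by $R^2=Q^{1/4}$ intervals of length $L/Q$. At an exceptional scale, $Q$ intervals suffice.

The columns of $B\cup\partial B$ are covered by $2d^2$ intervals of length $D$. Descending through the scales, we find that at most
$$2d^2\cdot D^{0.01}\cdot Q^{h/4+h/100}\cdot r\le2D^{0.35}$$
of these columns are marked. Each marked column contains at most $3d^2$ sites of $B\cup\partial B$. ∎

### 4.2. Cutting a long animal

Assume $H(d,t)$. Let $\ell$ be sufficiently large in terms of $d$, and let $n+1\le Mt(\ell+1)$. Then $n\le d\ell$.

Represent each animal of size $n$ and width $\ell$ by one translate $A$ that contains the origin and has columns $0,\dots,\ell-1$. Fix a spanning tree of $A$ and an $m$-partition into subtrees. Call a cell $B$ *thin* if $|B|\le t\,w(B)/2$. Call $A$ *regular* if it has at most $\ell/(md)$ thin cells.

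**Lemma 6.** *The animals that are not regular have weight at most $\frac12e^{-\ell/D}$.*

**Proof.** Suppose that the origin lies in a thin black animal of size $k\in[m,6m]$. Either $|\mathcal C|\ge2k$, or
$$k<|\mathcal C|+1\le2k\le t\,w(\mathcal C).$$
In the second case $w(\mathcal C)\ge2d^{4.5}$. By (1) and $H(d,t)$, the probability is at most
$$e^{-\zeta k}\big(Cme^{-\zeta m}+Cm^3e^{-2d^{3.5}}\big)\le e^{-\zeta k-d^3}.$$
Lemma 2 bounds the weight by $n\exp\{(\ell/m)(Cd\log d-d^2)\}$, which suffices. ∎

Now let $A$ be regular. Fix a path in the tree from the origin to the last column, called the *spine*. Let $z_i$ be its first site in column $i$. For $y\in A$, let $a(y)$ be the largest column reached by the common part of the spine and the tree path from $0$ to $y$. Both $a(y)$ and $y_1$ change by at most one along a tree edge.

For $i<i'$, the set $\{y:i\le a(y)<i'\}$ is an animal. It contains $z_i,\dots,z_{i'-1}$ and is adjacent to $z_{i'}$.

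Put $J=\lfloor\ell/(2D)\rfloor-1$. A *cut sequence* is a choice of $i_j\in[2jD,(2j+1)D)$ for $1\le j\le J$. With $i_0=0$ and $i_{J+1}=\ell$, it divides $A$ into the *segments*
$$B_j=\{y:i_j\le a(y)<i_{j+1}\},\qquad 0\le j\le J.$$
Call $B_j$ *good* if $1\le j<J$, $|B_j|\le d^2D$, and both $i_j$ and $i_{j+1}$ are firmly marked for $B_j$. Good segments have width at least $D$.

**Lemma 7.** *If $A$ is regular, then for at least half of the $D^J$ cut sequences, all but at most $J/100$ segments are good.*

**Proof.** Choose the cut sequence and $j\in\{1,\dots,J-1\}$ uniformly at random. By Markov's inequality, it suffices to show that $B=B_j$ is good with probability at least $1-10^{-3}$. We treat the right cut $i=i_{j+1}$ first.

The number of sites of $A$ in column $i$ has mean at most $n/((J-1)D)\le3Mt$, and the same holds for columns $i\pm1$. Also $E|B|\le3MtD$. So with probability $1-o(1)$ we have $A([i-1,i+1])\le d^2/2$ and $|B|\le d^2D$.

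*Step 1: mass near the spine.* For an interval $I$, put
$$Z(I)=\frac{\#\{y\in A:a(y)\in I,\ y_1\in I\}}{|I|}.$$
Let $I=[kr,(k+1)r)\subset[0,\ell)$, and consider the $r/2$ sites $z_v$ with $v$ in the middle half of $I$. Since $6m<r/4$, every cell that contains one of them is counted entirely in $Z(I)$. If at most $r/4$ of them lie in thin cells, the cells containing the others have total width at least $r/4$. In that case $Z(I)\ge t/8$.

Thin cells contain at most $6\ell/d$ sites. The intervals of this form with $Z(I)<t/8$ therefore cover at most $24\ell/d$ columns.

*Step 2: most scales are calm.* Divide the range of $i$ repeatedly into $Q$ equal intervals, called *children*. Let $I_0\supset\dots\supset I_h$ be the intervals that contain $i$, so that $|I_0|=D$ and $|I_h|=r$. Put
$$U(I)=\frac{\#\{y\in A:i_j\le a(y)\le\max I,\ y_1\in I\}}{|I|},\qquad G(I)=\frac{A(I)}{|I|}.$$
Given $j$ and $i_j$, the sequence $G(I_k)$ is a martingale, and $Z(I_k)$ and $U(I_k)$ are supermartingales. Moreover $0\le Z\le U\le G$.

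Let $\Gamma=3\cdot10^4Mt$. Apply Doob's inequality to $G(I_k)$ and to the conditional probabilities of $\{Z(I_h)<t/8\}$. With probability at least $1-10^{-4}-o(1)$, this gives
$$U(I_k)\le\Gamma\quad\text{and}\quad Z(I_k)\ge t/16\qquad\text{for all }k.\tag{3}$$

Let $\delta=t/(1000Q)$. Call $I$ *calm* if both $\min(U,2\Gamma)$ and $\min(Z,2\Gamma)$ change by at most $\delta$ from $I$ to each of its children. The sequence $X_k=2\Gamma-\min(U(I_k),2\Gamma)$ is a nonnegative submartingale, so
$$\sum_kE(X_{k+1}-X_k)^2\le\sum_k(EX_{k+1}^2-EX_k^2)\le4\Gamma^2 .$$
The same holds for $Z$. The expected number of $k<h$ with $I_k$ not calm is thus at most $8Q\Gamma^2/\delta^2$. This bound does not depend on $d$ or $t$, whereas $h\to\infty$.

Call $I_k$, of length $L$, *central* if it contains $[i-2L/R,i+2L/R)$. This fails with probability at most $4/R$. Hence, with probability at least $1-800/R-o(1)$, all but at most $h/100$ of the intervals $I_0,\dots,I_{h-1}$ are calm and central.

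*Step 3: the cut is an isolated jump.* Assume (3), and let $I=I_k$ be calm and central, of length $L$. By (3), the truncation at $2\Gamma$ has no effect on $I$ or its children. For a child $I'$,
$$B(I')=\begin{cases}U(I')|I'|+e(I')&\text{if }\max I'<i,\\ (U(I')-Z(I'))|I'|-e(I')&\text{if }\min I'\ge i,\end{cases}$$
where
$$0\le e(I')\le\#\{y:a(y)\in I\setminus I',\ y_1\in I'\}\le Z(I)|I|-\sum_{I''}Z(I'')|I''|\le\delta L .$$
The sum runs over all children.

So $B(I')/|I'|$ is within $(Q+2)\delta\le t/500$ of $U(I)$ on the left of $i$, and within the same distance of $U(I)-Z(I)$ on the right. For every child, including the one that contains $i$, it is at most $2\Gamma$.

Take an interval of length $s$ in $I$ that lies on one side of the cut. It covers at most two children partially. Its $B$-count therefore differs from $sU(I)$ on the left, or from $s(U(I)-Z(I))$ on the right, by at most
$$ts/500+4\Gamma s/R\le ts/400 .$$
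The difference in Definition 3 is consequently at least $ts(1/16-1/200)$ at $i$. It is at most $ts/200$ at every $i'$ with $s\le|i'-i|\le L/R$. Since $d=o(ts)$, column $i$ is an isolated $L$-jump, and remains one when up to $d$ sites are added. Thus $i$ is firmly marked with probability at least $1-2\cdot10^{-4}$.

For the left cut $i=i_j$, condition on $i_{j+1}$ instead, and define $U$ with the constraint $\min I\le a(y)<i_{j+1}$. The argument is the same with the two sides exchanged. Adding the exceptional probabilities completes the proof. ∎

### 4.3. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $F(k,x)$ be the event that some black $k$-site animal $B$ has $0\in B$ and $x\in\partial B$. For $k\le d^2D$, let $F^+(k,x)$ require in addition that $w(B)\ge D$, and that the columns of $0$ and $x$ are firmly marked for $B$. These events are increasing and depend on finitely many sites. By (1),
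$$\sum_{k,x}e^{\zeta k-k/(dD)}P(F(k,x))\le C\sum_kk^2e^{-k/(dD)}\le D^4 .\tag{4}$$

On $F^+(k,x)$, either $|\mathcal C|>k+d$, or $0$ and $x$ are sites of $\mathcal C\cup\partial\mathcal C$ in columns marked for $\mathcal C$. Marking commutes with translations. Lemma 1, Lemma 5 and (1) therefore give
$$\sum_{k\le d^2D}\sum_xe^{\zeta k}P(F^+(k,x))\le\sum_{k\le d^2D}\Big(\frac CD\,D^{0.74}+C(k+d)^2e^{-\zeta d}\Big)\le D^{0.77}.\tag{5}$$

Suppose that $\mathcal C$ is one of our regular representatives $A$. For each cut sequence provided by Lemma 7, record the sites $z_{i_j}$, the sizes $k_j=|B_j|$, and which segments are good. Different sequences give different records.

The segments are disjoint witnesses for translates of the events $F^+$ or $F$, according to whether they are good. For the last segment we record an arbitrary boundary site as its endpoint.

Now sum (F2) over all possible records, using (4), (5) and $\sum k_j=n\le d\ell$. The weight $u_{\rm reg}$ of the regular animals satisfies
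$$\tfrac12D^J\,u_{\rm reg}\le e^{\ell/D}\,2^{J+1}\,D^{0.77(J+1)}\,D^{4J/100}.$$
Since $\ell/D\le3J$, we obtain $u_{\rm reg}\le D^{-0.18J}\le\frac12e^{-\ell/D}$ for large $d$ and $\ell$. Together with Lemma 6, this shows that $u(n,\ell)\le e^{-\ell/D}$ whenever $\ell$ is large and $n+1\le Mt(\ell+1)$.

Finally, take any $n,\ell$ with $n+1\le Mt(\ell+1)$. For large $j$, Lemma 1 gives
$$(c_0u(n,\ell))^j\le u\big(j(n+1)-1,\ j(\ell+1)-1\big)\le e^{-j\ell/D}.$$
This is $H(D,Mt)$. ∎

**Proof of Theorem 2.** Take $M=100^{\nu+1}$ and a large power $d_0$ of $Q$. Put $d_j=d_0^{100^j}$ and $t_j=M^j/2$, so that $t_j\le\sqrt{d_j}$. Property $H(d_0,1/2)$ is vacuous, because width never exceeds size. By induction, $H(d_j,t_j)$ holds for all $j$.

Let $j$ be maximal with $d_j\le n^{1/4}$. Then $t_j$ is at least a positive multiple of $(\log n)^{\nu+1}$. So for large $n$, property $H(d_j,t_j)$ applies to every $\ell\ge n/(\log n)^\nu$.

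For each animal, one of three lattice rotations makes its width exceed its diameter. The animals in question thus have weight at most $Cn\exp\{-n^{3/4}/(\log n)^\nu\}$. Divide by $u_n\ge e^{-C\log^2n}$. ∎

## 5. Connected objects and consistency

**Theorem 3.** *Fix $0<p<1/2$ and $q>p$. There is $\eta=\eta(p,q)>0$ such that, for large $N$,*
$$\beta(S,\phi)\le\exp(-N^\eta)$$
*for every connected object with $|S|\ge N^{2-\eta}$ and every cutoff $\phi\le(2+\eta)\zeta^{-1}\log N$.*

This range contains the calibrated cutoff. At its upper end, (1) gives $\alpha(\phi)\le N^{-\eta+o(1)}$, so both errors tend to zero. The theorem rests on the following statement.

**Proposition 2.** *There are $\kappa\in(0,\zeta)$ and an integer $K$ with the following property for all large $\phi$. If $S$ is connected, $|S|\ge K\phi$ and $x\in S$, then the ball of radius $2K\phi$ around $x$ contains a black animal of size $\phi$ with $P_S$-probability at least $e^{-(\zeta-\kappa)\phi}$.*

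As in Madras (2017), we join animals of small diameter and average over translations. To follow an arbitrary connected set, we arrange them in a tiling by reflections. This resembles the joining of polygons in Duminil-Copin, Kozma and Yadin (2014).

**Proof.** *The tiles.* Fix a large $n$. By Theorem 2 and Lemmas 2 and 3, the responsive $n$-site animals of diameter at most $n/\log^3n$ have weight at least $e^{-C\log^2n}$.

Translate each of them so that $\min x_1=\min x_2=1$, and put $\ell=1+\max(x_1+x_2)$. Then $\ell\le3n/\log^3n$. The animal lies in the interior of the triangle $\Delta_0$ with corners $(0,0)$, $(\ell,0)$, $(0,\ell)$, and has a site adjacent to each side.

There are at most $n^4$ choices for $\ell$ and these three sites. So some family $\mathcal F$ shares one choice and satisfies
$$\Pi:=\sum_{A\in\mathcal F}\pi(A)\ge e^{-\zeta n-C\log^2n}.$$
On each side of $\Delta_0$, fix a site adjacent to the corresponding common site, and call it a *gate*.

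In the equilateral embedding of $\mathbb T$, the reflections in the sides of $\Delta_0$ are lattice symmetries. The group they generate acts simply transitively on the triangles of a tiling. It carries $\mathcal F$ and the gates to every triangle $\Delta$; call the image family $\mathcal F_\Delta$. Two triangles with a common side have the same gate on that side.

*The chain.* Let $K=n^2$, and choose a connected $S'\subset S$ with $x\in S'$ and $|S'|=K\phi$. At least $\phi$ closed triangles meet $S'$, and they are connected through common sides. Select $k=\lceil\phi/n\rceil$ of them that are connected in this way.

*The shift.* Let $z\in\mathbb T$ be random, with probabilities proportional to $e^{-\vartheta|z|/\ell}$. Here $\vartheta\in(0,1)$ is a small constant that does not depend on $n$. Let $\rho(y)$ be the probability that $y+z\in S'$.

Within one closed triangle, $\rho$ varies by a factor of at most $e^\vartheta$. Since $S'$ is connected, at least $\ell$ of its sites lie within distance $2\ell$ of any site of a selected triangle. Hence the minimum $\rho_\Delta$ of $\rho$ on a selected triangle is at least $c\vartheta^2/\ell$.

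For $A\in\mathcal F_\Delta$ we have $A\cup\partial A\subset\Delta$. Since $A$ is responsive, a small enough $\vartheta$ gives
$$E\,\lambda_{S'}(A+z)\ge\rho_\Delta\big(\gamma n-C(e^\vartheta-1)n\big)\ge c\log^3n .$$
Put $\Psi_\Delta(z)=\Pi^{-1}\sum_{A\in\mathcal F_\Delta}\pi(A)\lambda_{S'}(A+z)$. We can then fix $z$ with $\sum_\Delta\Psi_\Delta(z)\ge ck\log^3n$, where the sum is over the selected triangles. Since this sum is positive, some shifted triangle meets $S'$. So all of them lie within distance $2K\phi$ of $x$.

*The probability.* The members of $\mathcal F_\Delta+z$ share a site, so at most one of them is a black cluster. By Jensen's inequality, the $P'_{S'}$-probability that some member is entirely black is at least
$$\sum_{A\in\mathcal F_\Delta}\pi(A)e^{\lambda_{S'}(A+z)}\ge\Pi e^{\Psi_\Delta(z)}.$$
This event depends only on the interior of $\Delta+z$. If it occurs in all $k$ triangles and all their gates are black, there is a black animal with at least $kn\ge\phi$ sites. By independence, this has probability at least
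$$p^{3k}\exp\{k(-\zeta n-C\log^2n+c\log^3n)\}\ge e^{-k(\zeta n-1)},$$
provided $n$ was chosen large enough. Take $\kappa=1/(2n)$. ∎

**Proof of Theorem 3.** Put $\eta=\kappa/(2\zeta)<1/2$. By monotonicity we may take $\phi=\lfloor(2+\eta)\zeta^{-1}\log N\rfloor$. Only $O(N\log N)$ pixels are within $2K\phi$ of the border. So the screen contains $c|S|/\phi^2$ disjoint balls of radius $2K\phi$ with centres in $S$. Proposition 2 and independence give
$$-\log\beta(S,\phi)\ge c|S|\phi^{-2}e^{-(\zeta-\kappa)\phi}\ge c\phi^{-2}N^{2-\eta-(1-2\eta)(2+\eta)}\ge N^\eta .\qquad∎$$

## 6. An example: a long curve in strong noise

For continuous symmetric noise, $q=1-p$ and $p\to1/2$ as $\sigma\to\infty$. The following example shows that the exponent $2-\eta$ in Theorem 3 must then tend to $2$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. If $1/2-\delta_0<p<1/2$ and $p<q\le1-p$, there are self-avoiding paths $S_N$ with $\lceil N^{2-\varepsilon}\rceil$ pixels such that $\alpha(\phi_N)+\beta(S_N,\phi_N)\to1$ for all cutoffs $\phi_N$.*

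**Proof.** Take rows of the screen at spacing $\lceil\log^2N\rceil$, and join consecutive rows alternately along the left and the right border. Let $S_N$ be the initial part of this path with the required length.

By Lemma 4 we may assume $\phi>(2-\varepsilon/4)\zeta^{-1}\log N$. Put $\delta=1/2-p$ and $r=\lceil2\xi\log N\rceil$. For $x\in S_N$, consider the black cluster of $x$ within the ball of radius $r$ around $x$. Let $E_x$ be the event that it reaches distance $r$ or has at least $\phi$ sites. By (F4) and (1), $P(E_x)\le N^{-2+\varepsilon/3}$ for large $N$.

The ball contains at most $6r$ pixels of $S_N$. The likelihood ratio of one such pixel has mean $1$ and equals $1+O(\delta)$. Its moment of order $b=6/\varepsilon$ is therefore at most $1+C_\varepsilon\delta^2$, where $C_\varepsilon$ depends only on $\varepsilon$. Hölder's inequality gives
$$P_{S_N}(E_x)\le P(E_x)^{1-1/b}e^{6C_\varepsilon\delta^2r}\le N^{-2+2\varepsilon/3+13C_\varepsilon\delta^2\xi}.$$
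By (F4), $\delta^2\xi=\delta^{2/3+o(1)}$. Choose $\delta_0$ so that $13C_\varepsilon\delta^2\xi\le\varepsilon/4$ for $\delta<\delta_0$. Then $\sum_xP_{S_N}(E_x)\to0$.

If $T\ge\phi$ and no $E_x$ occurs, some black animal of size $\phi$ in the screen avoids $S_N$. This has probability at most $\alpha(\phi)$. ∎

**Remark.** We do not determine the best $\eta$ at a given noise level, and the value given by our proof is very small.

## Appendix

The first part of Lemma 1 adapts the joining argument of Madras (1995). Cutting trees to obtain lower bounds, as in Lemma 2, goes back at least to Janse van Rensburg (1992).

**Proof of Lemma 1.** If two animals $A,B$ at distance $2$ are joined by a site $z$, then $\pi(A\cup\{z\}\cup B)\ge c_0\pi(A)\pi(B)$.

(1) Let $v_n=\sum_{\ell\ge D}u(n,\ell)$, and take $A,B$ counted in $v_n$. At least $D$ horizontal shifts of $B$ make it share a column with $A$. For each shift, lower $B$ from far above until its distance from $A$ is $2$, and join them by a site $z$.

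In the resulting animal, $z$ is the only site whose removal leaves two components of size $n$. The construction is therefore at most two-to-one, and $v_{2n+1}\ge\frac12c_0Dv_n^2$. If $\frac12c_0Dv_n>1$, iteration gives exponential growth along the sizes $2^j(n+1)-1$. This contradicts $u_n=e^{o(n)}$.

(2) Put $z$ immediately to the right of the top site in the last column of $A$. Put the top site in the first column of $B$ immediately to the right of $z$. For given sizes this map is injective, which proves the first two inequalities. Omitting $B$ proves the third. ∎

**Proof of Lemma 2.** (1) Root the tree at a leaf. Repeatedly remove a minimal descendant subtree with at least $m$ sites. Each has at most $5m$ sites. When fewer than $m$ sites remain, add them to the last subtree removed.

(2) Let $g=\max_{m\le k\le6m}e^{\zeta k}P(|\mathcal C|\ge k)$, so that $g\le Cm$. Suppose that $\mathcal C$ has $n$ sites and an $m$-partition into $j$ cells, at least $b$ of them in $\mathcal B$. We may take $b$ to be an integer.

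Record a rooted plane spanning tree of the adjacency graph of the cells, the size of each cell, one site in each cell, and $b$ cells that belong to $\mathcal B$. Use the origin as the site of the root cell. Sites of adjacent cells are within distance $12m$, so there are at most $(Cm^3)^j$ records. By (F2), the probability is at most
$$e^{-\zeta n}\sum_{n/(6m)\le j\le n/m,\ j\ge b}(Cm^3)^jg^{j-b}f^b.\tag{6}$$
This gives the claim.

(3) Take $b=0$ in (6) and let $n\to\infty$. Then (F1) forces $g\ge cm^{-3}$. On the other hand,
$$g\le Cm\max_{m\le k\le7m}u_k+Cme^{-\zeta m}.$$
So for every large $m$, some $k\in[m,7m]$ has $u_k\ge cm^{-4}$. Choose $m=\lfloor n/10\rfloor$. Lemma 1 gives $u_n\ge cn^{-4}u_{n-k-1}$, and $O(\log n)$ iterations reduce $n$ to a bounded value. ∎

**Proof of Lemma 3.** For $|A|=n$, put $\chi(A)=n/p-|\partial A|/(1-p)$. Replacing $p$ by $p\pm\varepsilon$ multiplies $\pi(A)$ by $\exp\{\pm\varepsilon\chi(A)+O(\varepsilon^2n)\}$. Since $p-\varepsilon\le p^{1+\varepsilon}$, (F3) and (1) give
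$$\sum_{|A|=n}\pi(A)e^{-\varepsilon\chi(A)-C\varepsilon^2n}\le\big(Cne^{-\zeta n}\big)^{1+\varepsilon},$$
where animals are counted up to translation.

The animals with $\chi(A)\le\zeta n/2$ therefore have weight at most $Cn^2e^{-\varepsilon\zeta n/2+C\varepsilon^2n}$. For all other animals, the choice $p'=p+\varepsilon$ gives $\lambda_{\mathbb T}(A)\ge\varepsilon\zeta n/2-C\varepsilon^2n$. Fix a small $\varepsilon<q-p$ and put $\gamma=\varepsilon\zeta/4$. ∎
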